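# Task-Uniform Generalization of Feature Selection: From the Average Run to One Feature Set at Logarithmic Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised feature selection commits to one subset of features before the downstream tasks are known. We ask how large this subset must be to match a randomized selector on all tasks at once. Suppose each feature is stored in $b$ bits and the selector returns at most $k$ features. We prove that the union of $\mathcal O(\varepsilon^{-1}\log(2bk/\varepsilon))$ independent runs is, with high probability, within $\varepsilon$ of the average run in Bayes squared error, simultaneously for every bounded task. The data distribution and the number of features are arbitrary, predictors may be nonlinear, and tasks may be chosen after the selection. A lower bound shows that the resulting number of features is optimal in the worst case, up to a constant factor, when $\varepsilon$ is below an absolute constant and at least inverse polynomial in $bk$. The proof rests on a decoupling inequality with a sharp leading constant. We also obtain a randomized uniformly stable selector, a rounding of noisy soft scorers to hard selectors for features in $[0,1]$, and a local-to-global principle for infinite families of tasks. All risks are population risks of optimal predictors.

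## 1 Introduction

Measuring every feature of high-dimensional data is often too expensive, so a small panel is selected once and reused. The panel is usually chosen without labels, and its later users solve problems that its designer never saw.

Wu and Cheng [1] propose a network in which a soft *scorer* weights all features and a hard *selector* retains $k$ of them. They analyze the stability and generalization of its linear reconstruction error, assuming among other things that perturbations of the selector are controlled by those of the scorer. Their experiments point to a broader phenomenon. Nonlinear classifiers, trained on labels that the selector never used, lose on average 3.7% in accuracy when 92.8% of the features are removed [1, Supplementary Table 1]. A bound on one linear reconstruction loss does not address this kind of generalization, which is to new *tasks*.

No small subset is as good as all the features on every task, since a discarded feature may itself be the target. A meaningful benchmark is a randomized selector. Its randomness may come from the training split, the initialization, or stochastic gates, and its average run may handle many tasks that a particular run misses. In practice, however, only one set is deployed. How large must that set be to match the average run on *every* task?

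A union bound is useless here, because even $m$ binary features support $2^{2^m}$ binary tasks. Viewing conditional expectation as a matrix leads to order $k^2$ features, and Proposition 1 shows that operator inequalities cannot do better. For binary features and a small fixed error, we show that the answer is $\Theta(k\log k)$. The contributions are as follows.

- **A decoupling inequality.** Suppose features are revealed in random batches that together carry at most $h$ nats. Then the expected supremum, over all bounded tasks, of the total one-step gain is at most $(1+o(1))\ln h$. The constant $1$ is sharp (Theorem 1).
- **Task-uniform generalization.** For $b$-bit features, the union of $L$ runs of any $k$-feature selector has worst-task regret $\mathcal O(\log(2bkL)/L)$ in squared error. Its regret in multiclass accuracy is at most the square root of this (Theorem 2). In the worst case no set of the same size has a better order, when $L$ is polynomial in $bk$ (Theorem 5).
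- **From scorer to selector.** For any distribution on $[0,1]^m$, a scorer with squared weight norm at most $k$ and unit Gaussian noise is matched within $\varepsilon$, on all bounded tasks, by one set of $\mathcal O(k\varepsilon^{-1}\log(2k/\varepsilon))$ features (Theorem 3).
- **A local-to-global principle.** For $b$-bit features, suppose every list of $\lceil 2bk/\varepsilon^2\rceil$ bounded tasks from a family can meet its error targets on average with $k$ features. Then one set of $\mathcal O(k\varepsilon^{-1}\log(2bk/\varepsilon))$ features meets every target in the family within $2\varepsilon$ (Theorem 4).

Sections 2–4 give the related work, the notation, and the selection procedures. Sections 5 and 6 state the upper and lower bounds. All proofs are in the Supplementary Material.

## 2 Related work

**Algorithmic stability and ensemble selection.** Uniform stability controls the generalization gap of a given loss [2], also for randomized algorithms [3]. Subsampling is a standard way to obtain it [4]. Aggregating the runs of a feature selector is also an established practice [5, 6]. Its theory concerns false selections [6] and the reproducibility of the selected set [7]. Our procedures are of this familiar kind, and the new element is the guarantee over all tasks.

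**Linear guarantees.** Column subset selection gives guarantees for linear reconstruction [8]. Matrix concentration shows that one random sample preserves all directions of a linear space, with an overhead logarithmic in its dimension [9, 10]. Code sparsification is a counterpart over finite fields [11]. For nonlinear predictors, the functions of $k$ features form a space of dimension up to $2^{bk}$, so matrix concentration asks for order $bk$ runs. Theorem 2 needs exponentially fewer.

**Pinning and information bounds.** The pinning lemma says that revealing random variables decorrelates the rest [12, 13]. Applied to whole runs, it also requires a number of runs proportional to their entropy. Gaussian-channel versions appear in [14, 15]. Our proof uses an auxiliary Gaussian channel too, but integrates over its signal strength. It relies on the I-MMSE identity [16] and on concavity of mutual information [17, 18]. Two subsidiary steps use the change-of-measure argument familiar from [19]. The comparison of noise with erasures in Lemma C follows the approach of [20].

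**Selection for many objectives.** For $N$ submodular objectives, Krause et al. [21] give a polynomial-time method whose budget grows by a factor logarithmic in $N$. Chen et al. [22] use a minimax reduction from the worst objective to weighted averages. We use the same reduction in Theorem 4. That theorem is existential, but it needs no submodularity and does not depend on $N$. Its first step resembles dimension reduction for all partitions in $k$-means [23].

## 3 Notations and preliminary

Let $Z$ be a state and $X=(X_1,\dots,X_m)$ a feature vector, jointly distributed on standard Borel spaces. The reader may take $Z=X$. For $A\subseteq[m]$, write $X_A=(X_i)_{i\in A}$. Mutual information $I$ and relative entropy $\mathrm{KL}$ are in nats, and $\|\cdot\|$ is the Euclidean norm.

**Definition 1 (Task).** A *task* is a measurable function $F$ of the state with values in the unit ball of $\mathbb R^d$, for any finite $d$. Its Bayes error given an observation $O$ is
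$$R(F\mid O)=\mathbb E\,\|F(Z)-\mathbb E[F(Z)\mid O]\|^2\in[0,1].$$
If $F$ takes values in the probability simplex, it is a *classification task*, with Bayes accuracy
$$\mathrm{Acc}(F\mid O)=\mathbb E\max_c\mathbb E[F_c(Z)\mid O].$$

We abbreviate $R(F\mid X_A)$ to $R(F\mid A)$, and likewise for $\mathrm{Acc}$. Random feature sets are independent of the test point $(Z,X)$. In expressions such as $R(F\mid S)$ and $I(Z;X_S)$, the set is held fixed at its realized value.

Reconstruction by an arbitrary decoder is the task $F(x)=x/\kappa$, when $Z=X$ and $\|X\|\le\kappa$. Noisy labels are also covered. If $\|Y\|\le 1$ and $Y$ is independent of $X$ given $Z$, put $F=\mathbb E[Y\mid Z]$. The Bayes error for $Y$ is then $R(F\mid A)$ plus a constant. For a one-hot label, its Bayes accuracy is $\mathrm{Acc}(F\mid A)$.

For $h\ge1$, define
$$\Lambda(h)=\min_{0<a\le1}(1+a)\ln\frac{2eh}{a}.$$
The choice $a=1$ gives $\Lambda(h)\le2\ln(2eh)$. For large $h$, the choice $a=1/\ln h$ gives $\Lambda(h)\le\ln h+\ln\ln h+\mathcal O(1)$.

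**Definition 2 (Uniform Stability [2, 3]).** A randomized algorithm $\boldsymbol B$ has uniform stability $\beta$ for a loss $\ell$ if
$$|\mathbb E\,\ell(\boldsymbol B_D,x)-\mathbb E\,\ell(\boldsymbol B_{D^{\setminus i}},x)|\le\beta$$
for every training sample $D$ of size $n$, every deleted index $i$, and every $x$. The expectations are over the randomness of $\boldsymbol B$.

## 4 Method

**Pooled selection.** A *base selector* is any distribution $p$ on subsets of $[m]$ of size at most $k$. Draw $T_1,\dots,T_L$ independently from $p$ and return $S=T_1\cup\dots\cup T_L$.

**Pooling a trained selector.** Let $\boldsymbol A$ map $n_0$ training samples to at most $k$ features; the network of [1] is one example. Given more than $Ln_0$ samples, the algorithm $\boldsymbol B$ draws $Ln_0$ of them uniformly without replacement and splits them into $L$ blocks. It runs $\boldsymbol A$ on each block with an independent seed and returns the union. It may also return a decoder fitted on the drawn samples.

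**Selection from scores.** For scores $w\in\mathbb R^m$, the *noisy scorer* observes
$$O_w=\mathrm{Diag}(w)X+G,$$
where $G$ is an independent standard Gaussian vector. The noise gives the scores a scale, since without it any layer with nonzero weights is invertible. The associated selector retains feature $i$ independently with probability
$$1-(1-\rho_i)^L,\qquad \rho_i=\min\{1,4w_i^2/3\}.\tag{1}$$

## 5 Algorithmic stability and generalization

**Formalization.** The regrets of a set $S$ against a base selector $p$ are
$$\mathrm{Reg}(S)=\sup_F\big[R(F\mid S)-\mathbb E_{T\sim p}R(F\mid T)\big],$$
$$\mathrm{Reg}_{\rm acc}(S)=\sup_F\big[\mathbb E_{T\sim p}\mathrm{Acc}(F\mid T)-\mathrm{Acc}(F\mid S)\big].$$
The first supremum is over all tasks, and the second is over all classification tasks. Both are nonnegative. Regrets against the noisy scorer are defined in the same way, with $R(F\mid O_w)$ and $\mathrm{Acc}(F\mid O_w)$ in place of the averages.

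**Assumptions.** The following condition is used only where it is named.

**Assumption 1.** There is $b\ge1$ such that $I(Z;X_A)\le b|A|$ for all $A\subseteq[m]$.

It holds for every distribution if each feature is stored in $b$ bits. It also holds for bounded functions of $Z$ measured with independent Gaussian noise. Theorem 5 shows that some dependence on $b$ is necessary.

**Decoupling inequality.** Let $T_1,\dots,T_L$ be random subsets of $[m]$ with any joint law. Put $S_0=\emptyset$ and $S_j=T_1\cup\dots\cup T_j$. Let $p_j$ be the conditional law of $T_{j+1}$ given $T_1,\dots,T_j$. Define
$$\Delta_j(F)=R(F\mid S_j)-\sum_Tp_j(T)\,R(F\mid S_j\cup T),\qquad V=\sup_F\sum_{j=0}^{L-1}\Delta_j(F).$$
Thus $\Delta_j(F)$ is the gain that the next batch is expected to bring to $F$.

**Theorem 1 (Decoupling).** *Let $h\ge1$. If $\mathbb E\,I(Z;X_{S_L})\le h$, then*
$$\mathbb E\,V\le\Lambda(h).$$
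*If $I(Z;X_{S_L})\le h$ almost surely, then for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$V\le1.6\,\big(\Lambda(h)+\ln(1/\delta)\big).$$

For a fixed task, the expected sum of gains telescopes and is at most $1$. A task chosen afterwards can exploit all the batches that were likely but did not occur. The theorem says that this freedom costs about as much as choosing among $h$ coupons.

**Generalization over all tasks.**

**Theorem 2 (Task-Uniform Generalization).** *Under Assumption 1, let $S$ be the union of $L$ independent runs of a base selector with budget $k\ge1$. Then $|S|\le kL$ and*
$$\mathbb E\max\{\mathrm{Reg}(S),\mathrm{Reg}_{\rm acc}(S)^2\}\le\frac{\Lambda(bkL)}{L}.$$
*With probability at least $1-\delta$, the same maximum is at most $1.6\,(\Lambda(bkL)+\ln(1/\delta))/L$.*

The bound does not involve $m$, the number of classes, or the complexity of the predictor. It also yields a comparison with the full feature vector. Consider all tasks on which the average run loses at most $\gamma$ relative to using all $m$ features. If $\mathrm{Reg}(S)\le\varepsilon$, then $S$ loses at most $\gamma+\varepsilon$ on each of them. Two such sets therefore have errors within $\gamma+\varepsilon$ on all these tasks, even if they share no feature.

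**Uniform stability.**

**Corollary 1 (Uniform Stability).** *For $n>Ln_0$, algorithm $\boldsymbol B$ has uniform stability $Ln_0/n$ for every loss with values in $[0,1]$. If the training samples are i.i.d. and Assumption 1 holds, its output satisfies Theorem 2, where $p$ is the output law of $\boldsymbol A$ on $n_0$ fresh samples.*

No stability is required of $\boldsymbol A$. The benchmark is $\boldsymbol A$ trained on $n_0$ samples, so $n_0$ trades the quality of the benchmark against stability.

**From scorer to selector.** The next result needs no precision assumption.

**Theorem 3 (Scorer to Selector).** *Let $Z=X$ have any distribution on $[0,1]^m$, and let $\|w\|^2\le k$ with $k\ge1$. The set $S$ drawn by (1) satisfies $\mathbb E|S|\le4kL/3$, and its regrets against the noisy scorer satisfy*
$$\mathbb E\max\{\mathrm{Reg}(S),\mathrm{Reg}_{\rm acc}(S)^2\}\le\frac{\Lambda(kL)}{L}.$$
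*In particular, some fixed set has size at most $8kL/3$ and makes this maximum at most $2\Lambda(kL)/L$.*

The selector here samples according to the scores. Keeping the largest scores cannot give this guarantee for every $w$: with nearly equal scores, the top features may all be constant.

**Local-to-global principle.**

**Theorem 4 (Local to Global).** *Under Assumption 1, let $\mathcal F$ be any family of tasks with targets $\tau:\mathcal F\to[0,1]$, and let $k,q\ge1$ be integers. Suppose that for all $F_1,\dots,F_q\in\mathcal F$, with repetitions allowed, some set $T$ of at most $k$ features satisfies*
$$\sum_{i=1}^qR(F_i\mid T)\le\sum_{i=1}^q\tau(F_i).$$
*Then for every $L\ge1$, some set $S$ of at most $kL$ features satisfies*
$$R(F\mid S)\le\tau(F)+\sqrt{\frac{2bk}{q}}+\frac{\Lambda(bkL)}{L}\qquad\text{for all }F\in\mathcal F.$$

So if no small panel serves a family of tasks, a short list of those tasks already witnesses the obstruction. The length of this list does not depend on $m$ or $|\mathcal F|$.

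## 6 Discussion of tightness

**Theorem 5 (Lower Bound).** *For all positive integers $k,b,r$, there are a vector $Z=X$ of $b$-bit features and a base selector with budget $k$ such that every set $S$ with $|S|\le r$ satisfies*
$$\min\{\mathrm{Reg}(S),\mathrm{Reg}_{\rm acc}(S)^2\}\ge\frac1{5000}\min\Big\{1,\frac{k\ln(2bk)}{r}\Big\}.$$

The set $S$ need not be a union of runs, and it may be chosen with full knowledge of the distribution. Fix $C>0$ and let $(2bk)^{-C}\le\varepsilon<1/5000$. By Theorems 2 and 5, the worst-case number of features needed for squared-error regret $\varepsilon$, or for accuracy regret $\sqrt\varepsilon$, is
$$\Theta\big(k\log(2bk)/\varepsilon\big),$$
with constants depending only on $C$.

The same example shows that the logarithmic overhead in Theorem 4 is necessary. Take all tasks and $\tau(F)=\mathbb E_{T\sim p}R(F\mid T)$, so that the hypothesis holds for every $q$.

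The list length $q$ must also exceed $bk$. Let the tasks be $N$ independent uniform signs, let the features be all $b$-tuples of these signs, and let $\tau=0$. Any $bk$ tasks are solved exactly by $k$ features, yet every set of fewer than $N/b$ features has error $1$ on some task.

**Proposition 1.**

1. *The leading constant $1$ in the bound $\mathbb E V\le(1+o(1))\ln h$ cannot be reduced.*
2. *If $4\mid k$, there are binary features and a base selector with budget $k$ such that, for every $S$ with $|S|\le k^2/8$, some nonconstant scalar task has $R(F\mid S)=\operatorname{Var}F$ and $\mathbb E_TR(F\mid T)\le\frac12\operatorname{Var}F$.*
3. *There are binary features and a base selector with budget $k$ such that, for $L\le k$, with probability at least $1/2$ some task has $R(F\mid T_j)=1$ for all $j\le L$ and $\mathbb E_TR(F\mid T)\le2/3$.*

By part 2, a guarantee with error $\varepsilon\operatorname{Var}F$, for $\varepsilon<1/2$, requires quadratically many features. This is the guarantee that an operator inequality on $L^2$ would give, so boundedness of the tasks is essential. By part 3, Theorem 2 is not a uniform law of large numbers for the individual runs. The predictor must use the runs jointly.

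## 7 Conclusions

For finite-precision data, a logarithmic increase in the number of features turns the average performance of any randomized selector into a guarantee for one set on all bounded tasks. This increase is necessary in the worst case.

The results measure the information retained by the features. They do not bound the labels or the computation needed to fit a predictor. Two questions remain open here: whether the $\log(1/\varepsilon)$ term is needed for an optimally chosen set when $\varepsilon$ is superpolynomially small in $bk$, and whether a carefully chosen set can avoid the logarithm in Theorem 3.

# Supplementary Material

## S1 Proofs of Theorems 1 and 2

We first record the known results that are used, and then prove two lemmas.

**Theorem A ([16, 17, 18]).** *Let $U$ be a bounded random vector in $\mathbb R^d$. For $\lambda\in[0,\infty)^d$, let $W=\mathrm{Diag}(\sqrt\lambda)U+G$, with $G$ an independent standard Gaussian vector. Then $\varphi(\lambda)=I(U;W)$ is concave and continuously differentiable, and $\partial_i\varphi=\frac12\mathbb E\operatorname{Var}(U_i\mid W)$.*

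Derivatives on the boundary are one-sided. Concavity follows from the formula $\partial_i\partial_j\varphi=-\frac12\mathbb E[\operatorname{Cov}(U_i,U_j\mid W)^2]$ and the Schur product theorem. We apply Theorem A conditionally on a set of features and then average. This is legitimate because the derivatives are uniformly bounded.

**Property A (Donsker–Varadhan; see [24]).** *For probability measures $\nu,\mu$ and $\nu$-integrable $g$, we have $\mathbb E_\nu g\le\mathrm{KL}(\nu\|\mu)+\ln\mathbb E_\mu e^g$.*

**Property B (Hoeffding; see [24]).** *If $\xi$ lies in an interval of length $c$, then $\ln\mathbb Ee^{\xi-\mathbb E\xi}\le c^2/8$.*

**Property C (Brascamp–Lieb [25]).** *If a real random variable $\xi$ has density $e^{-\psi}$ with $\psi''\ge\kappa>0$, then $\operatorname{Var}v(\xi)\le\kappa^{-1}\mathbb E\,v'(\xi)^2$ for smooth bounded $v$.*

For any observations $O,O'$, orthogonality of conditional expectations gives
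$$R(F\mid O)-R(F\mid O,O')=\mathbb E\,\big\|\mathbb E[F\mid O,O']-\mathbb E[F\mid O]\big\|^2.\tag{2}$$
The largest coordinate of a vector is a convex and $1$-Lipschitz function. Hence, for classification tasks,
$$0\le\mathrm{Acc}(F\mid O,O')-\mathrm{Acc}(F\mid O)\le\sqrt{R(F\mid O)-R(F\mid O,O')}.\tag{3}$$

**The potential.** Fix $h\ge1$ and $a\in(0,1]$. For a task $F$, let $W_F^s=\sqrt sF(Z)+G$ with fresh standard Gaussian noise, and define
$$I_F(s\mid A)=I(Z;W_F^s\mid X_A),\qquad Q(F\mid A)=\int_a^{2h}\frac{I_F(s\mid A)}{s^2}\,ds.$$
By Theorem A, $I_F'(s\mid A)=\frac12R(F\mid X_A,W_F^s)\le\frac12$. Therefore
$$0\le Q(F\mid A)\le\tfrac12\ln(2h/a).\tag{4}$$
The potential plays the role that von Neumann entropy plays in the linear theory. The next lemma shows that it decreases when a batch is revealed, up to a small information term, even if the task is changed in response to that batch.

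**Lemma A.** *Let $A\subseteq[m]$, let $T$ have law $p$, and let a task $F_T$ be given for each $T$. Let $H=(\sqrt{p(T)}\,F_T)_T$ be their weighted concatenation, which is again a task. Then*
$$\mathbb E_TQ(F_T\mid A\cup T)\le Q(H\mid A)-\frac{R(H\mid A)-\mathbb E_TR(H\mid A\cup T)}{2(1+a)}+\frac{\mathbb E_TI(Z;X_T\mid X_A)}{2h}.$$

*Proof.* We have $\|H\|^2=\sum_Tp(T)\|F_T\|^2\le1$. Moreover, for every fixed observation $O$,
$$R(H\mid O)=\mathbb E_TR(F_T\mid O).\tag{5}$$

*Step 1: a tangent inequality.* Fix $T$ and write $B=A\cup T$. With independent noises, the function
$$f(t,s)=I(Z;W_{F_T}^t,W_H^s\mid X_B)$$
is concave by Theorem A. Its value at $(s,0)$ lies below its tangent plane at $(0,s)$. That is,
$$I_{F_T}(s\mid B)\le I_H(s\mid B)+\frac s2R(F_T\mid X_B,W_H^s)-sI_H'(s\mid B).\tag{6}$$
Replacing $X_B$ by $X_A$ can only increase the middle term. After this replacement the observation no longer depends on $T$, so (5) gives
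$$\mathbb E_TR(F_T\mid X_{A\cup T},W_H^s)\le R(H\mid X_A,W_H^s)=2I_H'(s\mid A).$$
Define
$$J(s)=I_H(s\mid A)-\mathbb E_TI_H(s\mid A\cup T).$$
Averaging (6) over $T$ yields
$$\mathbb E_TI_{F_T}(s\mid A\cup T)\le I_H(s\mid A)+sJ'(s)-J(s).$$
Divide by $s^2$ and integrate, using $(sJ'-J)/s^2=(J/s)'$. We obtain
$$\mathbb E_TQ(F_T\mid A\cup T)\le Q(H\mid A)+\frac{J(2h)}{2h}-\frac{J(a)}a.\tag{7}$$

*Step 2: the upper endpoint.* The variable $W_H^s$ is independent of $X$ given $Z$. The chain rule and data processing therefore give
$$J(s)=\mathbb E_TI(X_T;W_H^s\mid X_A)\le\mathbb E_TI(Z;X_T\mid X_A).\tag{8}$$

*Step 3: the lower endpoint.* Write $W=W_H^a$. For every vector $v$, Property B and the Gaussian moment generating function give
$$\ln\mathbb E\big[e^{\langle v,\,W-\mathbb E[W\mid X_A]\rangle}\,\big|\,X_A\big]\le(1+a)\|v\|^2/2.$$
Fix $T$ and a value of $X_{A\cup T}$, and put $u=\mathbb E[H\mid X_{A\cup T}]-\mathbb E[H\mid X_A]$. By Property A,
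$$\mathrm{KL}\big(P_{W\mid X_{A\cup T}}\,\big\|\,P_{W\mid X_A}\big)\ge\sup_v\Big\{\sqrt a\,\langle v,u\rangle-\frac{1+a}2\|v\|^2\Big\}=\frac{a\|u\|^2}{2(1+a)}.$$
Average over the features and over $T$, and use (2) and the equality in (8). This gives
$$\frac{J(a)}a\ge\frac{R(H\mid A)-\mathbb E_TR(H\mid A\cup T)}{2(1+a)}.\tag{9}$$
Substituting (8) and (9) into (7) proves the lemma. □

**Lemma B.** *Suppose $\mathbb E\,I(Z;X_{S_L})\le h$. Let $F$ be a task chosen as an arbitrary function of $(T_1,\dots,T_L)$. Then $\mathbb E\sum_{j=0}^{L-1}\Delta_j(F)\le\Lambda(h)$.*

*Proof.* We attach a task $H_j$ to each prefix $(T_1,\dots,T_j)$ of positive probability, working backwards. Set $H_L=F$. Let $H_j$ be the concatenation, over all $T$ with $p_j(T)>0$, of
$$\sqrt{p_j(T)}\;H_{j+1}(T_1,\dots,T_j,T).$$
There are finitely many sequences, so every $H_j$ is a finite-dimensional task. Repeated use of (5) shows that, for every fixed set $B$,
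$$R(H_j\mid B)=\mathbb E\big[R(F\mid B)\,\big|\,T_1,\dots,T_j\big].$$
The prefix determines $S_j$ and $p_j$. Hence $\mathbb E\Delta_j(H_j)=\mathbb E\Delta_j(F)$.

Apply Lemma A at each prefix, with $A=S_j$ and $p=p_j$, and take expectations:
$$\frac{\mathbb E\Delta_j(F)}{2(1+a)}\le\mathbb EQ(H_j\mid S_j)-\mathbb EQ(H_{j+1}\mid S_{j+1})+\frac{\mathbb E\,I(Z;X_{T_{j+1}}\mid X_{S_j})}{2h}.$$
Now sum over $j$. The potentials telescope, and by (4) they contribute at most $\frac12\ln(2h/a)$. By the chain rule, the information terms sum to $\mathbb E\,I(Z;X_{S_L})/(2h)\le\frac12$. Therefore
$$\mathbb E\sum_j\Delta_j(F)\le(1+a)\ln(2eh/a).$$
Minimizing over $a$ completes the proof. □

### S1.1 Proof of Theorem 1

For each of the finitely many sequences, choose a task within $\eta$ of the supremum that defines $V$. Lemma B gives $\mathbb EV\le\Lambda(h)+\eta$. Letting $\eta\to0$ proves the first claim.

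For the second claim, let $E=\{V>v\}$ and suppose $\mathbb P(E)>0$. For each sequence in $E$, choose a task $F$ with $\sum_j\Delta_j(F)>v$. Let $\pi$ be the law of the sequence conditioned on $E$, and let $\pi_j$ be its transition laws. For a prefix and a fixed set $T$, put
$$\zeta_j(T)=\mathbb E_\pi\big[R(F\mid S_j)-R(F\mid S_j\cup T)\,\big|\,T_1,\dots,T_j\big]\in[0,1].$$
The choice of $F$ gives
$$v\le\sum_j\mathbb E_\pi\,\mathbb E_{T\sim p_j}\zeta_j(T).$$
The almost sure information bound also holds under $\pi$. So Lemma B, applied to the law $\pi$, gives
$$\sum_j\mathbb E_\pi\,\mathbb E_{T\sim\pi_j}\zeta_j(T)\le\Lambda(h).$$
Since $e^{-z}\le1-(1-e^{-1})z$ on $[0,1]$, Property A implies
$$(1-e^{-1})\,\mathbb E_{p_j}\zeta_j\le-\ln\mathbb E_{p_j}e^{-\zeta_j}\le\mathbb E_{\pi_j}\zeta_j+\mathrm{KL}(\pi_j\|p_j).$$
By the chain rule, $\sum_j\mathbb E_\pi\mathrm{KL}(\pi_j\|p_j)=\ln(1/\mathbb P(E))$. Combining these bounds,
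$$(1-e^{-1})\,v\le\Lambda(h)+\ln(1/\mathbb P(E)).$$
Take $v=1.6(\Lambda(h)+\ln(1/\delta))$. Because $1.6(1-e^{-1})>1$, we get $\mathbb P(E)\le\delta$. □

### S1.2 Proofs of Theorem 2 and Corollary 1

Here $p_j=p$, and $I(Z;X_S)\le bkL$ by Assumption 1. Adding features never increases the Bayes error. So for every $j$ and $F$,
$$R(F\mid S)-\mathbb E_TR(F\mid T)\le R(F\mid S_j)-\mathbb E_TR(F\mid S_j\cup T)=\Delta_j(F).$$
For classification tasks, (3) and Jensen's inequality give
$$\mathbb E_T\mathrm{Acc}(F\mid T)-\mathrm{Acc}(F\mid S)\le\mathbb E_T\mathrm{Acc}(F\mid S_j\cup T)-\mathrm{Acc}(F\mid S_j)\le\sqrt{\Delta_j(F)}.$$
For each $F$, some $j$ has $\Delta_j(F)\le V/L$. Thus $\max\{\mathrm{Reg}(S),\mathrm{Reg}_{\rm acc}(S)^2\}\le V/L$, and Theorem 2 follows from Theorem 1.

For Corollary 1, index $i$ is drawn with probability $Ln_0/n$. Conditionally on its not being drawn, $\boldsymbol B_D$ has the law of $\boldsymbol B_{D^{\setminus i}}$. This gives the stability bound. Disjoint blocks of an i.i.d. sample are independent, so the $L$ runs are independent with law $p$, and Theorem 2 applies. □

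## S2 Proof of Theorem 3

By changing signs of observations, we may assume $w_i\ge0$. Put $c_i=\max\{1,w_i\}$ and $\theta_i=w_i/c_i$. With independent standard Gaussians $G_i,G_i'$, define
$$\widetilde X_i=c_iX_i+G_i,\qquad Y_i=\theta_i\widetilde X_i+\sqrt{1-\theta_i^2}\;G_i'.$$
Then $(X,Y)$ has the law of $(X,O_w)$. Let $T$ contain each $i$ independently with probability $\rho_i$.

**Lemma C.** *For every set $A$ and task $F$, we have $R(F\mid\widetilde X_A,Y)\ge\mathbb E_TR(F\mid\widetilde X_{A\cup T})$.*

*Proof.* For $i\in A$, the variable $Y_i$ adds nothing to $\widetilde X_i$ and may be dropped. Fix $i\notin A$, and let $O$ be any collection of variables $\widetilde X_l,Y_l$ with $l\ne i$. We claim that
$$R(F\mid O,Y_i)\ge(1-\rho_i)R(F\mid O)+\rho_iR(F\mid O,\widetilde X_i).\tag{10}$$
Applying (10) to one coordinate after another proves the lemma.

If $\rho_i=1$, then (10) holds because $Y_i$ is a noisy function of $\widetilde X_i$. Otherwise $c_i=1$ and $\theta=w_i<1$. Put $\sigma^2=1-\theta^2$, and condition on $O$ for the rest of the proof.

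The variable $\widetilde X_i$ is a $[0,1]$-valued variable plus an independent standard Gaussian. Writing its density as $e^{-\psi}$, direct differentiation gives
$$\psi''(y)=1-\operatorname{Var}(X_i\mid\widetilde X_i=y)\ge3/4.$$
For a bounded function $u$, let $v(y)=\mathbb E\,u(\theta y+\sigma G_i')$. Then
$$v'(y)=\frac\theta\sigma\,\mathbb E\big[G_i'\,u(\theta y+\sigma G_i')\big],\qquad\text{so}\qquad v'(y)^2\le\frac{\theta^2}{\sigma^2}\operatorname{Var}\big(u(Y_i)\mid\widetilde X_i=y\big).$$
Property C and the law of total variance give
$$\operatorname{Var}v(\widetilde X_i)\le\frac{4\theta^2}{3\sigma^2}\big(\operatorname{Var}u(Y_i)-\operatorname{Var}v(\widetilde X_i)\big).$$
Since $\sigma^2+4\theta^2/3\ge1$, this implies $\operatorname{Var}v\le\rho_i\operatorname{Var}u$.

Let $g(\widetilde X_i)$ be one coordinate of $\mathbb E[F\mid O,\widetilde X_i]$, and take $u(Y_i)=\mathbb E[g\mid Y_i]$. This $u$ is the corresponding coordinate of $\mathbb E[F\mid O,Y_i]$. We have
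$$\operatorname{Var}u=\operatorname{Cov}(g,u)=\operatorname{Cov}(g,v)\le\sqrt{\rho_i\operatorname{Var}g\,\operatorname{Var}u},$$
so $\operatorname{Var}u\le\rho_i\operatorname{Var}g$. Sum over the coordinates of $F$ and average over $O$. By (2), the result is (10). □

We apply Theorem 1 to the state $X$, the features $\widetilde X$, and $L$ independent copies of $T$. Their union $S$ has law (1), and $\mathbb E|S|\le L\sum_i\rho_i\le4kL/3$.

Since $\operatorname{Var}X_i\le1/4$, Theorem A gives $I(X;\widetilde X_A)\le\sum_{i\in A}c_i^2/8$. Also $\mathbb P(i\in S)\,c_i^2\le4Lw_i^2/3$, both when $w_i\le1$ and when $w_i>1$. Hence $\mathbb E\,I(X;\widetilde X_S)\le kL$, and so $\mathbb EV\le\Lambda(kL)$.

By Lemma C,
$$\Delta_j(F)\ge R(F\mid\widetilde X_{S_j})-R(F\mid\widetilde X_{S_j},Y).$$
The observation $\widetilde X_{S_j}$ is a noisy function of $X_S$. The right side is therefore at least $R(F\mid X_S)-R(F\mid Y)$. Similarly, by (3),
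$$\mathrm{Acc}(F\mid Y)-\mathrm{Acc}(F\mid X_S)\le\mathrm{Acc}(F\mid\widetilde X_{S_j},Y)-\mathrm{Acc}(F\mid\widetilde X_{S_j})\le\sqrt{\Delta_j(F)}.$$
As before, $\max\{\mathrm{Reg}(S),\mathrm{Reg}_{\rm acc}(S)^2\}\le V/L$, which proves the expectation bound.

Finally, the variable $3|S|/(4kL)+V/\Lambda(kL)$ has mean at most $2$. Any outcome at which it is at most $2$ gives the required fixed set. □

## S3 Proof of Theorem 4

Put $\eta=\sqrt{2bk/q}$, and let $\mathcal T$ be the collection of sets of at most $k$ features. We first show that every finitely supported distribution $\mu$ on $\mathcal F$ satisfies
$$\min_{T\in\mathcal T}\mathbb E_{F\sim\mu}\big[R(F\mid T)-\tau(F)\big]\le\eta.\tag{11}$$

For $T\in\mathcal T$, let $\nu_T$ be the law of two copies $(Z,Z')$ of the state drawn independently given $X_T$. Put $d_F(z,z')=\frac12\|F(z)-F(z')\|^2\in[0,2]$. Then
$$R(F\mid T)=\mathbb E_{\nu_T}d_F,\qquad\mathrm{KL}(\nu_T\|P_Z\otimes P_Z)=I(Z;Z')\le I(Z;X_T)\le bk.$$
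Draw $F_1,\dots,F_q$ independently from $\mu$, and let $\Gamma=\mathbb E_{F\sim\mu}d_F-\frac1q\sum_id_{F_i}$. For $\lambda>0$, Property A gives
$$\max_{T\in\mathcal T}\mathbb E_{\nu_T}\Gamma\le\frac{bk+\ln\mathbb E_{P_Z\otimes P_Z}e^{\lambda\Gamma}}{\lambda}.$$
For fixed $(z,z')$, Property B bounds the expectation of $e^{\lambda\Gamma(z,z')}$ over the sampled tasks by $e^{\lambda^2/(2q)}$. By Jensen's inequality and Fubini's theorem,
$$\mathbb E\max_{T\in\mathcal T}\Big[\mathbb E_{F\sim\mu}R(F\mid T)-\frac1q\sum_iR(F_i\mid T)\Big]\le\frac{bk}\lambda+\frac\lambda{2q}.$$
The right side equals $\eta$ for $\lambda=\sqrt{2bkq}$.

Let $\widehat T$ be the set that the hypothesis provides for the sampled list. Then
$$\mathbb E\,\mathbb E_{F\sim\mu}R(F\mid\widehat T)\le\eta+\mathbb E\,\frac1q\sum_i\tau(F_i)=\eta+\mathbb E_{F\sim\mu}\tau(F),$$
which proves (11).

By (11) and the finite minimax theorem, each finite subfamily of $\mathcal F$ admits a distribution $p$ on $\mathcal T$ such that all its members satisfy
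$$\mathbb E_{T\sim p}R(F\mid T)\le\tau(F)+\eta.$$
Each of these constraints defines a closed subset of a compact simplex. Hence a single $p$ satisfies them for all $F\in\mathcal F$. Applying Theorem 2 to this $p$ gives a set $S$ with $|S|\le kL$ and $\mathrm{Reg}(S)\le\Lambda(bkL)/L$. □

## S4 Proof of Theorem 5

The construction combines a set-cover instance with the coset coding of Ozarow and Wyner [26]. The coding makes a small part of a run useless.

**Encoding a block.** Put $d_0=\max\{1,\lfloor k/8\rfloor\}\ge k/16$. There is a binary $d_0\times k$ matrix $M$ in which every nonempty sum of rows has weight greater than $k/4$. Indeed, by Hoeffding's inequality, a random matrix fails with probability at most $(2^{d_0}-1)e^{-k/8}<1$.

A *block* stores a binary $d_0\times b$ matrix $B$ as follows. Draw a binary $k\times b$ matrix $U$ uniformly subject to $MU=B$ over $\mathbb F_2$. The $k$ rows of $U$ are the features of the block, and together they determine $B$.

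Any $k/4$ or fewer of these rows are uniformly distributed, whatever $B$ is. This holds because the corresponding unit vectors and the rows of $M$ are linearly independent.

**The distribution.** Put $d=bd_0$ and $t=1+\lfloor\log_4d\rfloor$. Then
$$\binom{2t-1}{t-1}\le4^{t-1}\le d.$$
Also $2bk\le32d<32\cdot4^t\le128^t$, so $t\ge\frac15\ln(2bk)$. Let $u$ be the smallest odd integer with $u\ge4r/(kt)$.

Take $2u$ groups of $2t$ blocks each. For every group $g$ and every $t$-subset $A\subseteq[2t]$, draw an independent uniform sign $\xi_{g,A}$. Block $(g,j)$ stores, as bits, the signs $\xi_{g,A}$ with $j\in A$. There are at most $d$ of them, and unused positions are filled with zeros. Given the signs, the blocks are encoded independently. The base selector returns one of the $4ut$ blocks uniformly at random.

**A task missed by $S$.** Let $|S|\le r$. Call a block *open* if $S$ contains more than $k/4$ of its features. At most $4r/k\le ut$ blocks are open, so at least $u$ groups contain at most $t$ open blocks.

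In each of $u$ such groups, choose a set $A$ of $t$ blocks that are not open. The sign $\xi_{g,A}$ is stored only in those blocks. Call the chosen signs $\xi_1,\dots,\xi_u$. They are jointly independent of $X_S$.

Let $Y=\operatorname{sign}(\sum_i\xi_i)$, and let $F$ be its one-hot encoding. This is a function of $X$, and
$$R(F\mid S)=\mathrm{Acc}(F\mid S)=1/2.$$
The sum $\sum_i\xi_i$ has second moment $u$ and fourth moment at most $3u^2$. By Hölder's inequality,
$$\alpha:=\mathbb E[Y\xi_1]=\frac1u\,\mathbb E\Big|\sum_i\xi_i\Big|\ge\frac1{\sqrt{3u}}.$$
Exactly $ut$ blocks store a chosen sign, so the base selector reveals one with probability $1/4$. Since $\mathbb E[Y\mid\xi_i]=\alpha\xi_i$, such a block gives error at most $(1-\alpha^2)/2$ and accuracy at least $(1+\alpha)/2$. Every other block gives error at most $1/2$ and accuracy at least $1/2$. Therefore
$$\mathrm{Reg}(S)\ge\frac{\alpha^2}8\ge\frac1{24u},\qquad\mathrm{Reg}_{\rm acc}(S)^2\ge\frac{\alpha^2}{64}\ge\frac1{192u}.$$
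Finally,
$$u\le\frac{4r}{kt}+2\le22\max\Big\{1,\frac r{k\ln(2bk)}\Big\},$$
and $192\cdot22<5000$. □

## S5 Proof of Proposition 1

In all three parts, $Z=X$.

**Part 1.** Let $X$ consist of $N$ independent uniform signs, and let the batches be independent uniform singletons. We may take $h=N$. Fix $\eta\in(0,1)$ and put $L=\lfloor(1-\eta)N\ln N\rfloor$. By the coupon collector theorem, with probability tending to $1$ some feature $X_i$ is never revealed. The task $F=X_i$ then has $\Delta_j(F)=1/N$ for every $j$. Thus $\mathbb EV\ge(1-\eta-o(1))\ln h$.

**Part 2.** Put $t=k/4$. Let $U$ be a uniform $t$-subset of $[2t]$, and let $\xi$ be an independent uniform bit. There are $2t$ blocks. Block $j$ contains the $2t$ bits of the indicator vector of $U$. It also contains $2t$ *shares*, which are uniform bits subject to having parity $\xi\,\mathbf 1\{j\in U\}$. Given $(U,\xi)$, the shares of different blocks are independent. The base selector returns a uniform block.

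A set of at most $k^2/8=2t^2$ features contains all the shares of at most $t$ blocks. Choose a set $A$ of $t$ other blocks, and let $F=(-1)^\xi\,\mathbf 1\{U=A\}$. Given $U=A$, the selected features are independent of $\xi$. Hence $\mathbb E[F\mid X_S]=0$ and $R(F\mid S)=\operatorname{Var}F$. Each block in $A$ determines $F$, and these are half of the blocks.

**Part 3.** Let $z$ be uniform in $\mathbb F_2^{k+1}$, and take the features $X_v=(-1)^{\langle v,z\rangle}$ for $v\ne0$. The base selector returns a basis of a uniformly random hyperplane through the origin. A given $v$ lies in this hyperplane with probability $(2^k-1)/(2^{k+1}-1)\ge1/3$. So $\mathbb E_TR(X_v\mid T)\le2/3$ for every $v$.

For $L\le k$, the $L$ sampled normal vectors are linearly independent with probability at least $1-\sum_{j<L}2^{j-k-1}\ge1/2$. In that case some $v$ has inner product $1$ with all of them. Then $X_v$ is independent of each $X_{T_j}$ separately, and $R(X_v\mid T_j)=1$ for all $j$. □

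## References

[1] X. Wu and Q. Cheng. Algorithmic stability and generalization of an unsupervised feature selection algorithm, with Supplementary Material. *NeurIPS*, 2021.

[2] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

[3] A. Elisseeff, T. Evgeniou, and M. Pontil. Stability of randomized learning algorithms. *JMLR*, 2005.

[4] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.

[5] Y. Saeys, T. Abeel, and Y. Van de Peer. Robust feature selection using ensemble feature selection techniques. *ECML PKDD*, 2008.

[6] N. Meinshausen and P. Bühlmann. Stability selection. *Journal of the Royal Statistical Society, Series B*, 2010.

[7] Reproducibility in feature selection: Fundamental limits and how bagging helps. arXiv:2612.31638, 2026.

[8] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.

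[9] M. Rudelson. Random vectors in the isotropic position. *Journal of Functional Analysis*, 1999.

[10] J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.

[11] S. Khanna, A. Putterman, and M. Sudan. Code sparsification and its applications. *SODA*, 2024.

[12] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

[13] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[14] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 2020.

[15] A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory*, 2022.

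[16] D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 2005.

[17] M. Payaró and D. P. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Transactions on Information Theory*, 2009. arXiv:0903.1945.

[18] G. Reeves, H. D. Pfister, and A. Dytso. Mutual information as a function of matrix SNR for linear Gaussian channels. *ISIT*, 2018.

[19] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

[20] Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, Springer, 2017.

[21] A. Krause, H. B. McMahan, C. Guestrin, and A. Gupta. Robust submodular observation selection. *JMLR*, 2008.

[22] R. Chen, B. Lucier, Y. Singer, and V. Syrgkanis. Robust optimization for non-convex objectives. *NeurIPS*, 2017.

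[23] K. Makarychev, Y. Makarychev, and I. Razenshteyn. Performance of Johnson–Lindenstrauss transform for $k$-means and $k$-medians clustering. *STOC*, 2019.

[24] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[25] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 1976.

[26] L. H. Ozarow and A. D. Wyner. Wire-tap channel II. *AT&T Bell Laboratories Technical Journal*, 1984.
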